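# Between Constants and Iterated Logarithms: Uncapacitated Retail Planning on Planar Networks with Supplier-Independent Product Setups

Claude

*Autonomous unpublished manuscript*

We study the retail planning problem of Georgiadis and Rajaram (2013), in which a retailer facing uncertain demand pays to engage a supplier, to set up each product there, and to open each lane to a demand zone. We assume that throughput limits do not bind and that a product's setup costs the same at every supplier. Lane and unit costs are nondecreasing in distance and grow at most proportionally with it. Distance is measured in the plane, in a planar road network, or in a metric of bounded doubling dimension. For $n$ suppliers, we give a deterministic polynomial-time algorithm with approximation ratio $2^{2^{O(\log^* n)}}$, which grows more slowly than every fixed iterate of the logarithm. We also show that no constant ratio is attainable unless P = NP, even with identical suppliers on a line, unit setup costs, and known demand. The algorithm rests on a rule that lets products and zones choose short lists of suppliers separately, while ensuring that the lists meet where they need to.

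**Key words:** retailing; facility location; setup costs; approximation algorithms; hardness of approximation

## 1. Introduction

A retailer that sources its own merchandise faces two economies of scale that pull against each other. Tooling costs favor making each product at few suppliers. The cost of operating a shipping lane favors serving each store from few suppliers. A store can receive a product only from a supplier that has both the tooling and the lane, and freight costs require that supplier to be reasonably close.

Georgiadis and Rajaram (2013) formulated this as the retail planning problem (RPP), with newsvendor costs at the demand zones. They showed that it is strongly NP-hard and designed heuristics that performed well in experiments. This leaves open how close to optimal an efficient method can be guaranteed to come when both kinds of setup are present.

We address this question when throughput limits do not bind, product setup costs do not depend on the supplier, and transport costs follow a low-dimensional geography. Section 2 states these assumptions precisely. Supplier fixed costs and demand distributions are arbitrary. We obtain two results.

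First, rounding a linear program gives a plan within a factor $2^{2^{O(\log^* n)}}$ of optimal (Theorem 1). Here $n$ is the number of suppliers, and $\log^* n$ is the number of times $\log_2$ must be applied to $n$ to reach at most 1. The factor is independent of the numbers of products and zones. It is asymptotically smaller than $\log\log n$, than $\log\log\log n$, and so on.

Second, every constant factor is NP-hard (Theorem 2). This holds on a line, with no supplier fixed costs, unit setups, and deterministic demand. Such instances are easy if either setup is removed. Without product setups, each zone needs only its nearest supplier. Without lane setups, each product poses a separate location problem on a line.

Thus, unless P ≠ NP fails, the best attainable ratio is unbounded but lies below every iterated logarithm. Few natural problems are known to behave in this way; the best-known example is asymmetric $k$-center (Chuzhoy et al. 2005). The constants in our guarantee are large, so the result classifies the problem and does not give a practical error bound.

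The work belongs to the literature on multi-commodity facility location. Without lane setups, constant ratios are known when product setup costs do not depend on the site (Shmoys et al. 2004, Svitkina and Tardos 2010). Site-dependent costs make the problem as hard as set cover (Ravi and Sinha 2010). Zhao and Xiao (2026) obtain a constant ratio with hard capacities and shared cables, for a single product. Gholami and Hajiaghayi (2026) obtain a logarithmic ratio for general buy-at-bulk network design. With both setups, the uncapacitated RPP has the form of a two-hop cover (Cohen et al. 2003), and threshold rounding as in Dinitz and Krauthgamer (2011) gives a logarithmic ratio. To our knowledge, no sublogarithmic ratio was known under our assumptions, and a constant ratio had not been excluded.

Several of our tools come from elsewhere. Supplier selection follows Shmoys et al. (1997). The orders in Section 3 are locality-sensitive orderings (Chan et al. 2020, Filtser and Le 2022). Recursing from positions to depths in a binary tree goes back to Cole and Vishkin (1986), and is used to find interior points under differential privacy (Beimel et al. 2016, Bun et al. 2015). Alon et al. (2019) use Ramsey theory for lower bounds in that setting. Our rule differs in that two lists must meet with certainty, and each list must have size linear in its owner's input. To obtain linear size, we adapt the ladders of Bender and Farach-Colton (2004) and the rank grouping of Hopcroft and Ullman (1973).

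Section 2 gives the model, and Section 3 the lower bound. Section 4 develops the algorithm, and Section 5 proves the hardness result. Section 6 concludes.

## 2. Model Formulation

We use the notation of Georgiadis and Rajaram (2013).

**Indices:**

- $i\in I$, $j\in J$, $k\in K$: suppliers, demand zones, and products, with $n=|I|\ge2$.

**Parameters (all nonnegative):**

- $f_i$: fixed cost of choosing supplier $i$.
- $d_{ik}$: setup cost of product $k$ at supplier $i$.
- $e_{ij}$: setup cost of the lane from $i$ to $j$.
- $c_{ijk}$: unit cost of supplying product $k$ from $i$ to $j$.
- $\xi_{jk}$, $h_{jk}$, $p_{jk}$: random demand, unit overstock cost, and unit understock cost.

**Decision variables:**

- $z_i,w_{ik},v_{ij}\in\{0,1\}$: supplier, product setup, and lane decisions.
- $x_{ijk},y_{jk}\ge0$: shipments and inventory levels.

The expected inventory cost is $S_{jk}(y)=h_{jk}\mathbb E(y-\xi_{jk})^++p_{jk}\mathbb E(\xi_{jk}-y)^+$. The problem is

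$$Z_P=\min\ \sum_i f_iz_i+\sum_{i,k}d_{ik}w_{ik}+\sum_{i,j}e_{ij}v_{ij}+\sum_{i,j,k}c_{ijk}x_{ijk}+\sum_{j,k}S_{jk}(y_{jk})$$

subject to

$$\sum_i x_{ijk}=y_{jk},\qquad x_{ijk}>0\ \text{ only if }\ z_i=w_{ik}=v_{ij}=1. \tag{1}$$

This is the RPP with no minimum throughputs and with capacities that do not bind.[1]

Call a function $\varphi:\mathbb R_+\to\mathbb R_+$ a *tariff* if it is nondecreasing and $\varphi(at)\le a\varphi(t)$ for all $a\ge1$. Every nonnegative, nondecreasing concave function is a tariff. We make three assumptions.

**(A1)** Product setups do not depend on the supplier: $d_{ik}=d_k$.[2]

**(A2)** The sites $V=I\cup J$ carry a metric $\delta$, in which distinct sites may be at distance zero. There are tariffs $e_j$ and $c_{jk}$ with $e_{ij}=e_j(\delta(i,j))$ and $c_{ijk}=c_{jk}(\delta(i,j))$.

**(A3)** There are constants $\kappa,\sigma\ge1$ with the following property. For every $\rho>0$, one can compute in polynomial time $\kappa$ partitions of $V$ into sets of diameter at most $\sigma\rho$, such that every ball of radius $\rho$ lies within one set of one partition.

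In the Euclidean plane, (A3) holds with $\kappa=3$ and $\sigma=10$. Take three square grids of side $7\rho$, shifted diagonally by thirds of a side. Each coordinate of a ball rules out at most one grid.

For bounded doubling dimension, color a $\rho$-net with boundedly many colors so that points of one color are more than $4\rho$ apart. For each color, use the balls of radius $2\rho$ around its points, together with singletons.

Assumption (A3) also holds for shortest-path distances in planar graphs, and in graphs excluding any fixed minor (Klein et al. 1993; see Krauthgamer et al. 2005).

## 3. Decomposition and Lower Bounds

We first remove the inventory decisions. The best cost of serving the pair $(j,k)$ from distance $t$ is the newsvendor value

$$N_{jk}(t)=\min_{y\ge0}\{c_{jk}(t)y+S_{jk}(y)\}.$$

We assume that these values, their minimizers, and $S_{jk}(0)$ can be computed in polynomial time. This is the case when demands have explicitly given finite supports.

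Let $\theta_{ijk}$ be the share of the pair $(j,k)$ assigned to supplier $i$, and let $u_{jk}$ be the share left unstocked. Consider the linear program

$$Z_{LP}=\min\ \sum_i f_iz_i+\sum_{i,k}d_kw_{ik}+\sum_{i,j}e_{ij}v_{ij}+\sum_{i,j,k}N_{jk}(\delta(i,j))\theta_{ijk}+\sum_{j,k}S_{jk}(0)u_{jk}$$

over nonnegative variables, subject to

$$\sum_i\theta_{ijk}+u_{jk}=1,\qquad \theta_{ijk}\le\min\{z_i,w_{ik},v_{ij}\}. \tag{2}$$

**Proposition 1.** *Under (A1) and (A2), $Z_{LP}\le Z_P$, and each $N_{jk}$ is a tariff.*

**Proof.** In any plan, moving all shipments of a pair to the cheapest supplier that it uses preserves (1) and does not raise the cost. This gives an integral solution of (2) of no greater cost. The function $N_{jk}$ is clearly nondecreasing. For $a\ge1$ we have $c_{jk}(at)y+S_{jk}(y)\le a[c_{jk}(t)y+S_{jk}(y)]$, so $N_{jk}(at)\le aN_{jk}(t)$. □

We next decompose the geography into a bounded number of lines. The nesting argument is standard (see Krauthgamer et al. 2005).

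**Lemma 1.** *Under (A3), let $\bar\sigma=16\sigma^2$. One can compute $\kappa$ linear orders of $V$ with the following property. For all $a,b\in V$, there is an order in which every site between $a$ and $b$ is within distance $\bar\sigma\delta(a,b)$ of $a$.*

**Proof.** Let $\rho_1$ be twice the smallest positive distance, and let $\rho_{t+1}=4\sigma\rho_t$. For each $o\le\kappa$ we build nested partitions into clusters. The clusters of level 0 are the classes of coincident sites. To form level $t$, choose a representative of each cluster of level $t-1$. Merge the clusters whose representatives lie in the same set of the $o$th partition for $\rho_t$. Stop once $\rho_t$ is at least twice the diameter of $V$.

By induction, clusters of level $t-1$ have diameter at most $\rho_t/2$. Those of level $t$ then have diameter at most $\sigma\rho_t+\rho_t\le2\sigma\rho_t=\rho_{t+1}/2$. Order $V$ so that every cluster is an interval.

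If $\delta(a,b)=0$, every order works. Otherwise, take the least $t$ with $\rho_t\ge2\delta(a,b)$, so that $\rho_t\le8\sigma\delta(a,b)$. For some $o$, the ball of radius $\rho_t$ around $a$ lies in one set of the $o$th partition. This ball contains the representatives of $a$ and $b$. Hence $a$ and $b$ share a cluster of diameter at most $2\sigma\rho_t\le\bar\sigma\delta(a,b)$. □

## 4. A Heuristic and Upper Bounds

In a solution of (2), the vectors $w_{\cdot k}$ and $v_{\cdot j}$ both dominate $\theta_{\cdot jk}$. We must round each vector to a short list of suppliers so that all the required pairs of lists meet. We first solve this problem on a line, and then apply the solution to each order of Lemma 1.

### 4.1. A Coordination Rule

Write $[m]=\{1,\dots,m\}$, and put

$$\lambda=4+\log^*n,\qquad Q(q)=2\lambda q^2.$$

The following lemma will be used twice.

**Lemma 2.** *Consider a nondecreasing sequence of at least $Q(q)$ integers in $[0,n]$. Either $q+1$ consecutive terms are equal, or there are $2q$ terms with distinct values in $[r,r+2^{r/2}]$, where $r$ is the smallest of these values.*

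**Proof.** If no $q+1$ terms are equal, there are at least $2\lambda q$ distinct values. Take $\lambda$ consecutive runs of $2q$ values, with minima $a_1<\dots<a_\lambda$. If no run has the stated property, then $a_{t+1}>a_t+2^{a_t/2}$ for every $t$. This gives $a_4\ge11$, and $a_{t+1}/4\ge2^{a_t/4}$ for $t\ge4$. Hence $a_\lambda>n$, a contradiction. □

Say that sets $M$ and $M'$ *cross $q$ times* in an interval $W$ if $W$ contains $q$ disjoint intervals, each of which meets both $M$ and $M'$.

**Proposition 2.** *There are integers $g=2^{O(\log^*n)}$ and $q=2^{2^{O(\log^*n)}}$, and a polynomial-time map $A$ on subsets of $[n]$, such that:*

*(i) $M\subseteq A(M)$ and $|A(M)|\le g|M|$;*

*(ii) if $M$ and $M'$ cross $q$ times in $W$, then $A(M)\cap A(M')\cap W\ne\emptyset$.*

**Proof.** We construct such a map on $[m]$, for $m\le n$, by recursion. If $m\le2$, map every nonempty set to $[m]$ and the empty set to itself, with $g=2$ and $q=1$. Otherwise let $m'=\lceil\log_2(m+1)\rceil$, and let $A',g',q'$ be given for $[m']$.

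*Construction.* Regard $[2^{m'}-1]\supseteq[m]$ as a complete binary search tree, with depths in $[m']$. Every subtree is an interval. We call the two integers adjacent to that interval the *flanks* of the subtree's root. The lowest common ancestor $\operatorname{lca}(X)$ of a set $X$ lies in the interval spanned by $X$, and it is also the lowest common ancestor of that interval.

Let $\overline M$ be the closure of $M$ under lowest common ancestors. It is a tree under ancestry, and $|\overline M|\le2|M|$. Give a node of $\overline M$ the *rank* $\lfloor\log_2 b\rfloor$, where $b$ is the number of nodes of $\overline M$ in its subtree.

In the tree $\overline M$, a node has at most one child of its own rank. The nodes of rank $r$ therefore form disjoint chains, which we call *strands*. The top nodes of these strands have disjoint subtrees, so there are at most $|\overline M|/2^r$ strands of rank $r$.

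The *ladder* of a strand of rank $r$ consists of the strand and some of its ancestors: those that are top nodes of strands with rank in $(r,r+2^{r/2}]$. A ladder is a chain, and it adds at most $2^{r/2}$ nodes to its strand. The total size of the ladders is at most

$$|\overline M|\Big(1+\sum_{r\ge0}2^{-r/2}\Big)\le9|M|.$$

For each ladder, apply $A'$ to the set of depths of its nodes. For each depth returned, take the ancestor of the ladder's lowest node at that depth, if there is one, and record its two flanks. (A node counts as its own ancestor.) Let $A(M)$ consist of $\overline M$ and all recorded flanks that lie in $[m]$. Then (i) holds with $g=20g'$.

*A thinning step.* Suppose a downward path has $Q(a)$ disjoint segments, each meeting $\overline M$. We claim that there are $a$ disjoint segments within their span such that each contains an original segment, and all meet one ladder of $M$.

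Choose a node of $\overline M$ in each original segment. Their ranks are nondecreasing upward, so Lemma 2 applies. If $a+1$ ranks are equal, those nodes lie in one strand, and the claim holds.

Otherwise we obtain nodes $b_1,\dots,b_{2a}$, listed upward, with distinct ranks in $[r,r+2^{r/2}]$. The top of the strand of $b_t$ lies on the path between $b_t$ and $b_{t+1}$. It belongs to the ladder of the strand of $b_1$. For each odd $t$, take the span of the segments of $b_t$ and $b_{t+1}$. This proves the claim.

*Proof of (ii).* Put $s=Q(Q(q'+1))$ and $q=4s+2$. Let $W_1<\dots<W_q$ be intervals in $W$ that meet both sets. For $t\le2s+1$, let $X_t$ be the interval spanned by $W_t$ and $W_{q+1-t}$, and let $a_t=\operatorname{lca}(X_t)\in W$. The intervals $X_t$ are nested, so the nodes $a_t$ lie in order on a downward path $\Pi$.

For $t\le2s$, the span of $M\cap X_t$ contains $X_{t+1}$. Hence $\operatorname{lca}(M\cap X_t)$, which belongs to $\overline M$, lies on $\Pi$ between $a_t$ and $a_{t+1}$. The same is true for $M'$. If $a_t=a_{t+1}$ for some $t$, this node is in $\overline M\cap\overline{M'}\cap W$, and we are done.

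Otherwise, the segments from $a_{2t}$ to $a_{2t+1}$, for $t\in[s]$, are disjoint and meet both closures. Apply the thinning step to $M$ and then to $M'$. We obtain a ladder of $M$, a ladder of $M'$, and $q'+1$ disjoint segments of $\Pi$ that meet both ladders.

Set aside the lowest segment. The two sets of ladder depths cross $q'$ times within the depths spanned by the other segments. Hence $A'$ returns a common depth in that range. Let $b$ be the node of $\Pi$ at that depth. Both ladders meet the lowest segment, so $b$ is an ancestor of the lowest node of each. Both constructions therefore record the flanks of $b$.

The subtree of $b$ contains $a_{2s+1}$ but not $a_1$. One of its flanks consequently lies between these two integers, and hence in $W$. This proves (ii).

Finally, $q=32\lambda^3(q'+1)^4+2\le\lambda^8(q')^4$, and the recursion has $O(\log^*n)$ levels. This gives the bounds on $g$ and $q$. The total input size grows by a factor of at most 9 per level, so the running time is polynomial. □

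Note that $A(M)$ is computed without knowledge of $M'$ or $W$. One list therefore serves all partners at once, however many there are.

### 4.2. LP-Based Heuristic

Take $g$ and $q$ from Proposition 2, and put $\eta=1/(16\kappa Q(q))$. Given nonnegative weights on an ordered set, their *marks* are the positions at which the cumulative weight reaches a new positive multiple of $\eta$. The number of marks is at most the total weight divided by $\eta$. Every interval of weight at least $\eta$ contains a mark. To apply $A$ to an ordered set of suppliers, we identify that set with an initial segment of $[n]$ and ignore any output outside it.

**Algorithm 1. LP-Based Heuristic**

1. *Choose suppliers.* Solve the linear program. If $\sum_i z_i<1/4$, stock nothing and stop. Otherwise, let $\rho_j$ be the least radius around $j$ that contains $z$-weight at least $1/4$. Scan these balls by increasing radius, keeping each one that shares no supplier with a ball already kept. Choose the cheapest supplier in each kept ball, and call the chosen set $O$.

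2. *Move the solution to $O$.* Set $\theta_{ijk}=v_{ij}=0$ whenever $\delta(i,j)<\rho_j$. Then move all values of $\theta$, $v$, and $w$ from each supplier to a fixed nearest member of $O$, adding them up. From now on these letters denote the moved values.

3. *Fix service radii.* Call $(j,k)$ *active* if $u_{jk}<1/4$. For an active pair, let $r_{jk}$ be the least radius around $j$ that contains $\theta_{\cdot jk}$-weight at least $1/4$.

4. *Set up products.* For each product $k$ and each order of Lemma 1, restricted to $O$, let $M$ be the marks of $w_{\cdot k}$. Set up $k$ at every supplier in $A(M)$.

5. *Open lanes.* Consider each zone $j$ that has an active pair. A *ray* is an order together with one side of $j$. Assign each $i\in O$ to a ray that contains it and whose order satisfies Lemma 1 for $(j,i)$. On each ray, proceed as follows.
   - Let $v^\circ$ be $v_{\cdot j}$ restricted to the suppliers assigned to the ray that are within distance $\max_k r_{jk}$ of $j$. Skip the ray if $v^\circ=0$.
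   - Define the *price* of a supplier $i$ on the ray as the largest $e_{i'j}$ over $i'\in O$ between $j$ and $i$, including $i$.
   - Start at the outermost supplier with positive $v^\circ$ and move toward $j$. Cut the suppliers of $O$ into consecutive *shells* $0,1,2,\dots$. A shell begins at its *head* and continues while the price is at least half the head's price.
   - Let $M_s$ contain the marks of $v^\circ$ restricted to shell $s$, and the heads of the shells numbered in $(s,s+2^{s/2}]$. Open lanes from $j$ to the members of $A(M_s)$ that lie in shells numbered at least $s$.

6. *Stock.* Serve each active pair from the nearest supplier that has both setups, using the newsvendor quantity. Leave the other pairs unstocked.

**Theorem 1.** *For the uncapacitated RPP under (A1)–(A3), Algorithm 1 runs in polynomial time and returns a feasible plan of cost at most*

$$\kappa^2\sigma^2\,2^{2^{O(\log^*n)}}\,Z_{LP}.$$

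**Proof.** *Suppliers and unstocked pairs.* An inactive pair costs $S_{jk}(0)\le4u_{jk}S_{jk}(0)$. If the algorithm stops in Step 1, every pair has $u_{jk}>3/4$, and we are done.

Otherwise, the kept balls are disjoint, so $O$ costs at most $4\sum_i f_iz_i$. Every zone $j$ is within $3\rho_j$ of $O$. If $\delta(i,j)\ge\rho_j$, the member of $O$ nearest to $i$ is within $2\delta(i,j)+3\rho_j\le5\delta(i,j)$ of $j$. Step 2 therefore multiplies the lane and newsvendor terms of the objective by at most 5. It leaves the product setup term unchanged by (A1), and it preserves $\theta_{ijk}\le\min\{w_{ik},v_{ij}\}$.

Because $\theta_{ijk}\le z_i$ originally, Step 2 removes weight less than $1/4$ from each pair. An active pair thus retains weight above $1/2$, of which more than $1/4$ is at distance at least $r_{jk}$. With $E_j=\sum_i e_{ij}v_{ij}$, it follows that

$$N_{jk}(r_{jk})\le4\sum_iN_{jk}(\delta(i,j))\theta_{ijk},\qquad e_j(r_{jk})\le4E_j. \tag{3}$$

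*Setup costs.* Product $k$ is set up at no more than $(\kappa g/\eta)\sum_iw_{ik}$ suppliers.

Fix a ray of zone $j$, and let $P_s$ be the price of the head of shell $s$. Prices do not increase toward $j$. By Lemma 1, a supplier $i$ assigned to the ray has price at most $\bar\sigma e_{ij}$. Hence

$$\sum_sP_s\,v^\circ(\text{shell }s)\le2\bar\sigma E_j,\qquad P_s\le2^{-s}P_0\le2^{-s}\cdot4\bar\sigma E_j,$$

where the last step uses (3). Each lane opened for $M_s$ costs at most $P_s$. The lanes on the ray therefore cost at most

$$g\sum_sP_s\Big(\frac{v^\circ(\text{shell }s)}\eta+2^{s/2}\Big)\le g\bar\sigma\Big(\frac2\eta+14\Big)E_j.$$

Each zone has $2\kappa$ rays.

*Service.* We show that every active pair has a supplier with both setups within distance $\bar\sigma r_{jk}$. Restrict $\theta_{\cdot jk}$ to the suppliers within $r_{jk}$ of $j$ that are assigned to one ray. For some ray, this restriction $\theta^\circ$ has weight at least $1/(8\kappa)=2\eta Q(q)$. It is dominated by both $v^\circ$ and $w_{\cdot k}$.

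If one supplier has $\theta^\circ$-weight at least $\eta$, it is a mark for both the product and the zone, and it has both setups.

Otherwise, start at the outermost point of the support and cut off $Q(q)$ disjoint intervals, each of weight in $[\eta,2\eta)$. Each contains a mark of $w_{\cdot k}$. Label each interval by the shell of its outermost supplier, and apply Lemma 2 to the labels.

- If $q+1$ consecutive labels equal $s$, the first $q$ of those intervals lie in shell $s$. Each of them meets $M_s$.
- Otherwise, $2q$ intervals have distinct labels in $[s,s+2^{s/2}]$. Take the spans of consecutive disjoint pairs of them. Each span contains the head of the shell that labels its inner interval, and so meets $M_s$.

In both cases, $M_s$ and the marks of $w_{\cdot k}$ cross $q$ times in an interval $W$ that lies in shells numbered at least $s$. Proposition 2 gives a supplier in $W$ with both setups. This supplier lies between $j$ and a point in the support of $\theta^\circ$. By Lemma 1, it is within $\bar\sigma r_{jk}$ of $j$.

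The pair therefore costs at most $\bar\sigma N_{jk}(r_{jk})$, which is bounded by (3). Adding all terms gives a cost of $O(\kappa\bar\sigma g/\eta)Z_{LP}=O(\kappa^2\sigma^2gQ(q))Z_{LP}$. Every step takes polynomial time. □

## 5. Hardness Results

A ratio that grows this slowly might suggest that a constant is within reach. We now show that it is not.

**Theorem 2.** *For every constant $C\ge1$, it is NP-hard to approximate the uncapacitated RPP within a factor $C$. This holds even when all sites lie on a line, demand is deterministic, and*

$$f_i=0,\qquad d_{ik}=e_{ij}=h_{jk}=p_{jk}=1,\qquad c_{ijk}=\delta(i,j).$$

These instances satisfy (A1)–(A3). In the proof, a product corresponds to a chain of nodes in a tree, and a zone to a longer chain that contains it. The depths of the nodes are randomized so that the short chain reveals almost nothing about its place in the long one. Cheap coordination then requires a solution to a hard labeling problem.

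### 5.1. Preliminaries

A *label cover* instance is a bipartite multigraph in which each edge $(\alpha,\beta)$ carries a map $\pi:[\ell]\to[\ell]$. A labeling of the vertices satisfies this edge if $\pi$ sends the label of $\beta$ to the label of $\alpha$.

We use the following theorem (Arora et al. 1998, Raz 1998). For every $\varepsilon>0$ there is an $\ell$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than an $\varepsilon$ fraction. By padding the alphabet, we may take $\ell\ge1+1/\varepsilon$.

Distributions of the following kind appear in Jakobsen et al. (2016). We include a short proof.

**Lemma 3.** *For every integer $R$ and every $\zeta>0$, there are an integer $m$ and a rational distribution on sequences $t_1<\dots<t_R$ in $[m]$ with the following property. For any two index sets of equal size, the corresponding subsequences have laws within total variation distance $\zeta$.*

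**Proof.** Consider a zero-sum game. The minimizer chooses a sequence $t$. For each ordered pair $(U,U')$ of index sets of equal size, the maximizer chooses a function $\varphi_{UU'}:[m]^{|U|}\to[0,1]$. The payoff is $\sum_{U,U'}[\varphi_{UU'}(t_U)-\varphi_{UU'}(t_{U'})]$.

Fix the functions. Color each subset of $[m]$ of size at most $R$ by their values on it, rounded down to multiples of $\zeta/4^R$. The number of colors does not depend on $m$. For large $m$, Ramsey's theorem gives an $R$-element set on whose subsets the color depends only on size. This sequence has payoff at most $\zeta$.

By the minimax theorem, one distribution has expected payoff at most $\zeta$ against all choices of functions. It can be taken rational, since it solves a linear program. Its largest expected payoff is the sum of the total variation distances in question. □

### 5.2. Construction

Put $G=4C$, $\gamma=4^{-4G}/2$, and $H=4G/\gamma$. Fix $\varepsilon<\gamma/(128GH)$ and the corresponding $\ell$, and let $D=\ell^2$. Choose an integer $B$ so large that, with $R=2D^2B$,

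$$\frac{H\ell}B+D\Big(\frac{H\ell}{R-D-1}+\frac1B\Big)\le\frac\gamma4,\qquad\frac{2D^2}{\sqrt B}\le\frac\gamma4. \tag{4}$$

Take $m$ and the distribution from Lemma 3, with $\zeta=1/B$. All these quantities depend only on $C$.

The suppliers are the nodes of a complete $B$-ary tree with root at depth 0 and leaves at depth $m$. For a leaf $\omega$, let $\omega[t]$ be its ancestor at depth $t$.

Divide the indices $[R]$ into consecutive *fibers* of $B$ indices each. Name them $F(c,b)$, for $(c,b)\in[2D]\times[D]$ in lexicographic order, and call $b$ the *tag* of the fiber. Also divide a set $[D]$ of *slots* into $\ell$ *rows* of $\ell$ slots each.

Given a label cover instance, consider the following experiment.

1. Independently draw a uniform edge $(\alpha,\beta,\pi)$, a uniform leaf $\omega$, a sequence $t$ from Lemma 3, and a uniform shift $s\in[D]$.
2. Draw a bijection $\psi$ from slots to tags, uniformly subject to $\psi^{-1}(b)$ lying in row $\pi(b)$ for every $b\le\ell$.[3]
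3. For each slot $a$, independently draw a uniform index $\nu_a\in F(s+a,\psi(a))$. Note that $\nu_1<\dots<\nu_D$.
4. Output the zone $(\beta,\omega,t)$ and the product $(\alpha,\omega[t_{\nu_1}],\dots,\omega[t_{\nu_D}])$.

The instance contains the zones and products that can be output. A pair has positive demand exactly when it can be output together.

Let $\Lambda$ be a common denominator of all the probabilities; it can be taken proportional to the number of edges. Make $\Lambda\ell\Pr(j)$ copies of each zone $j$, and $\Lambda DB\Pr(k)$ copies of each product $k$. Copies inherit all demands. Call the amount $\Lambda\ell DB$ one *unit* of cost.

Choose a polynomially bounded integer $\Theta$ that exceeds both $2G$ units and $2B$ times the number of copied pairs. Place the node reached by child numbers $a_1,\dots,a_r\in[B]$ at the point $\sum_{c\le r}a_c\Theta^{-2c}$. Place each zone at its leaf $\omega$.

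Let $\tau(i)$ be the depth of the lowest common ancestor of $i$ and $\omega$. Then $\delta(i,\omega)\le2B\Theta^{-2\tau(i)-2}$. If $i\ne\omega$, we also have $\delta(i,\omega)\ge\Theta^{-2\tau(i)-2}/2$.

If a product's first node has depth $r$, give each of its pairs the demand $\Theta^{2r+1}$. Call a supplier *near* for the pair if $\tau(i)\ge r$. Serving the whole demand from a near supplier costs at most $2B/\Theta$. A pair that receives nothing from near suppliers costs at least $\Theta/2$, which exceeds $G$ units.

The construction takes polynomial time.

### 5.3. Analysis

**Proof of Theorem 2.** Suppose first that a labeling satisfies every edge. Set up each product at the $\ell$ nodes of its chain whose slots are in the row named by the label of $\alpha$. For a zone whose vertex has label $b$, open lanes to the $2DB$ nodes $\omega[t_\nu]$ with $\nu$ in a fiber of tag $b$.

Every pair then shares the near supplier in slot $\psi^{-1}(b)$. Product setups cost one unit, lanes cost two, and freight costs at most one. Hence $Z_P$ is at most 4 units.

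Now suppose that no labeling satisfies more than an $\varepsilon$ fraction of the edges, but some plan costs at most $G$ units. We derive a contradiction.

For each zone and product, take the copy with the fewest setups. In the experiment, let $X$ be the set of suppliers at which the product is set up, and let $Y$ be the set to which the zone has lanes. Then

$$\mathbb E|X|\le G\ell,\qquad\mathbb E|Y|\le GDB,$$

and $X\cap Y$ always contains a near supplier. For a vertex and chain that do not form a product of the instance, define $X=\emptyset$.

Call a zone *small* if $|Y|\le2GDB$, and a product *small* if $|X|\le H\ell$. The zone is small with probability at least $1/2$. The product is small with probability at least $1-\gamma/4$.

*Step 1: Scattered lanes are often missed.* Put $t_0=0$ and $t_{R+1}=m+1$. Call an index $\nu$ *covered* if $t_{\nu-1}\le\tau(i)<t_{\nu+1}$ for some $i\in Y$. Each supplier covers at most two indices.

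Let $\phi(F)$ be the covered fraction of the fiber $F$. For a small zone, $\sum_F\phi(F)\le4GD$. Call $F$ *heavy* if the zone is small and $\phi(F)>1/2$. There are at most $8GD$ heavy fibers.

Fix a small zone, the edge, and $\psi$. The fibers $F(s+a,\psi(a))$ are distinct for distinct pairs $(s,a)$. Hence

$$\mathbb E_s\sum_a\phi(F(s+a,\psi(a)))\le4G.$$

We have $1-\phi\ge4^{-\phi}$ on $[0,1/2]$. By Jensen's inequality, with probability at least $4^{-4G}$ no $\nu_a$ is a covered index of a fiber that is not heavy. Therefore

$$\Pr(\text{every covered }\nu_a\text{ lies in a heavy fiber})\ge\gamma. \tag{5}$$

*Step 2: A product's suppliers lie next to its own depths.* Call $i\in X$ *stray* if $\tau(i)>t_{\nu_D}$, or if $t_{\nu_a+1}\le\tau(i)<t_{\nu_{a+1}-1}$ for some $a<D$. We bound the probability that the product is small and has a stray supplier.

The product does not depend on the part of $\omega$ below depth $t_{\nu_D}$. The first kind of stray therefore occurs with probability at most $H\ell/B$.

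For the second kind, fix $\alpha$, the indices, and $a$. The event is empty unless $\nu_a+1<\nu_{a+1}-1$. In that case it depends only on $\omega$ and on $D+2$ terms of $t$: those that define the product, and two more between its $a$th and $(a+1)$st.

Compare this with the choice in which the product uses the first $a$ and the last $D-a$ indices of $[R]$. The two extra indices can then be any of $R-D-1$ consecutive pairs. These pairs give disjoint ranges of depth, and a small product meets at most $H\ell$ of them. For one of these pairs, the probability is thus at most $H\ell/(R-D-1)$. By Lemma 3, the original probability is larger by at most $1/B$.

By (4), the probability that the product is small and has a stray supplier is at most $\gamma/4$.

For a small product, let $T$ be the set of slots $a$ such that $t_{\nu_{a-1}}\le\tau(i)<t_{\nu_{a+1}}$ for some $i\in X$. Here $\nu_0=0$ and $\nu_{D+1}=R+1$. For other products, let $T=\emptyset$. Then $|T|\le2H\ell$, and $T$ depends only on $\alpha$, $\omega$, and $(t_{\nu_1},\dots,t_{\nu_D})$.

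Suppose the product is small and has no stray supplier. A near supplier $i\in X\cap Y$ then satisfies $t_{\nu_a-1}\le\tau(i)<t_{\nu_a+1}$ for some $a$. Thus $a\in T$, and $\nu_a$ is covered. Combining this with (5) gives

$$\sum_a\Pr\big(a\in T\text{ and }F(s+a,\psi(a))\text{ is heavy}\big)\ge\gamma/2. \tag{6}$$

*Step 3: Slot frequencies hardly depend on the fibers.* Fix $\alpha$ and a slot $a$. For fibers $F_1<\dots<F_D$, let $\mu_a(F_1,\dots,F_D)$ be the fraction of index choices in $F_1\times\dots\times F_D$ for which $a\in T$. This is a function of $(\omega,t)$. Let $\mu_a$ be its value for the first $D$ fibers $F_1^0,\dots,F_D^0$ of $[R]$. We claim that

$$\mathbb E_{\omega,t}\,|\mu_a(F_1,\dots,F_D)-\mu_a|\le2D/\sqrt B. \tag{7}$$

Replace $F_c$ by $F_c^0$ for $c=1,\dots,D$ in turn. The fibers remain in increasing order throughout. Consider a replacement with $F_c\ne F_c^0$, and fix the other $D-1$ indices. For $\nu\in F_c\cup F_c^0$, let $\iota_\nu$ indicate that $a\in T$ when the $c$th index is $\nu$.

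For all $\nu\ne\nu'$, the product $\iota_\nu\iota_{\nu'}$ is the same function of $\omega$ and a subsequence of length $D+1$. By Lemma 3, the expectations of these products differ by at most $1/B$. Expanding the square gives

$$\mathbb E\Big(\frac1B\sum_{\nu\in F_c}\iota_\nu-\frac1B\sum_{\nu\in F_c^0}\iota_\nu\Big)^2\le\frac2B+\frac2B.$$

Each replacement thus changes the frequency by at most $2/\sqrt B$ in expected absolute value. This proves (7).

*Step 4: Recovering a labeling.* Let $\chi_b$ be the number of heavy fibers with tag $b$, divided by $D$. The numbers $\mu_a$ depend only on $(\alpha,\omega,t)$, and the numbers $\chi_b$ only on $(\beta,\omega,t)$. They satisfy

$$\sum_a\mu_a\le2H\ell,\qquad\sum_b\chi_b\le8G.$$

In (6), first average over the indices and apply (7) and (4). Then average over $s$, which makes $F(s+a,\psi(a))$ heavy with probability at most $\chi_{\psi(a)}$. We obtain

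$$\gamma/4\le\mathbb E\sum_b\chi_b\,\mu_{\psi^{-1}(b)}.$$

For $b\le\ell$, the slot $\psi^{-1}(b)$ is uniform in row $\pi(b)$. For $b>\ell$, it equals any given slot with probability at most $1/(\ell^2-\ell)$. Write $\mu[r]$ for the sum of $\mu_a$ over row $r$. Then

$$\frac\gamma4\le16GH\left(\mathbb E\sum_{b\le\ell}\frac{\chi_b}{8G}\cdot\frac{\mu[\pi(b)]}{2H\ell}+\frac1{\ell-1}\right). \tag{8}$$

Fix $(\omega,t)$ and label the vertices independently. Give $\beta$ the label $b$ with probability $\chi_b/(8G)$, and give $\alpha$ the label $r$ with probability $\mu[r]/(2H\ell)$. Assign any remaining probability arbitrarily.

The sum in (8) is at most the probability that the edge is satisfied, so its expectation is at most $\varepsilon$. Hence $\gamma/4\le32GH\varepsilon$, contrary to the choice of $\varepsilon$.

It is therefore NP-hard to distinguish an optimum of at most 4 units from one that exceeds $4C$ units. □

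The same instances limit the lower bound of Section 3, without any complexity assumption.

**Corollary 1.** *The ratio $Z_P/Z_{LP}$ is unbounded on the instances described in Theorem 2.*

**Proof.** Apply the construction to a label cover instance in which no labeling satisfies more than an $\varepsilon$ fraction of the edges. Then $Z_P$ exceeds $4C$ units.

For the linear program, set $z=1$ and $u=0$. Put $w=1/D$ on the nodes of each product's chain, and $\theta=1/D$ on those nodes for each pair with positive demand. Put $v=1/D$ on the $R$ nodes $\omega[t_\nu]$ of each zone. For pairs with zero demand, take $u=1$ instead, at no cost. This solution satisfies (2) and costs at most 4 units. □

## 6. Conclusions

We studied the uncapacitated RPP with supplier-independent product setups and distance-based tariffs in a low-dimensional geography. It can be approximated within a factor that grows more slowly than every iterated logarithm. Unless P = NP, it cannot be approximated within any constant.

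Two insights follow for this setting. First, the interaction of the two setups is itself a source of difficulty, which persists without capacities, supplier differences, or demand uncertainty. Second, once suppliers and a fractional plan have been fixed centrally, setup decisions can be made separately for each product and each zone. A shared rule ensures that these decisions are compatible.

Several questions remain open. We have not determined the exact growth rate of the best ratio; in particular, we do not know whether a polynomial in $\log^*n$ is attainable. Our guarantee depends on (A3), and the best ratio in general metrics is unknown to us. Binding capacities and minimum throughputs are outside our analysis, because moving the fractional solution to a few suppliers concentrates their loads.

## Notes

[1] At the mean parameter values in Table 1 of Georgiadis and Rajaram (2013), a single supplier can cover the chain's expected demand several times over. Their randomly generated costs need not satisfy (A1)–(A3).

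[2] Some such assumption is needed. With one zone, $f_i=1$, and each $d_{ik}$ either zero or prohibitive, the problem contains set cover.

[3] Passing from projections to random bijections is in the spirit of Feige and Reichman (2004).
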